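# Matching Hindsight Tuning with Multiple Gradients per Round in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

MetaGrad adapts to many learning rates from a single gradient per round, but its empirical advantage over online gradient descent largely vanishes under tuning in hindsight. We determine how closely a deterministic method that keeps MetaGrad's regret bound can follow the actual loss of hindsight-tuned gradient descent, for every budget of gradient evaluations. Against learning rate $\sigma/\sqrt T$, an excess loss of order $\sigma\sqrt T$ is unavoidable. With $q$ evaluations per round on average, placed anywhere in the domain, the best possible guarantee is larger by a factor $T^{1/(2\lfloor q\rfloor+2)}$, up to logarithms. The lower bound combines convex duality with a rank argument, which shows that each evaluation covers only one range of learning rates. It implies that every deterministic method, with or without MetaGrad's bound, needs $\Omega(\ln T/\ln\ln T)$ evaluations per round to make the factor polylogarithmic. For a randomized method, any fixed budget $q>1$ suffices.

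## 1 Introduction

In online convex optimization (OCO), a learner chooses parameters $w_t$ in rounds $t=1,\dots,T$ and is charged convex losses $f_t(w_t)$. Theory usually compares the learner with the best fixed parameters $u$. Experiments often compare it with online gradient descent (OGD) with learning rate $\sigma/\sqrt t$ or $\sigma/\sqrt T$, where $\sigma$ is tuned on the same data. The obvious way to imitate such tuning online is grid search, which runs several copies of OGD and aggregates them. Each copy then needs its own gradient in every round.

MetaGrad (van Erven, Koolen and van der Hoeven, 2021) avoids this expense. All its experts share the gradient $g_t=\nabla f_t(w_t)$, and it still guarantees

$$
\tilde R_T^u:=\sum_{t=1}^T g_t^\top(w_t-u)=O\Big(\sqrt{V_T^u\,r\ln T}+r\ln T\Big),\qquad V_T^u:=\sum_{t=1}^T\big(g_t^\top(w_t-u)\big)^2, \tag{1}
$$

where $r$ is one plus the rank of $F_T=\sum_t g_tg_t^\top$. In the experiments of van Erven et al., MetaGrad beats OGD when both are tuned by theory. The advantage largely disappears when $\sigma$ is chosen in hindsight, which they call *hypertuning*. They ask how much of the hypertuned performance can be recovered by a method with theoretical guarantees (their Section 8.3 and Appendix E.1). We answer a worst-case version of this question as a function of the number of gradient evaluations.

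Let $y_t^\sigma$ be the iterates of OGD, run on its own gradients, and consider the excess loss

$$
\Delta_T^\sigma=\sum_{t=1}^T f_t(w_t)-\sum_{t=1}^T f_t(y_t^\sigma).
$$

Even a learner that sees every loss in full must concede order $\sigma\sqrt T$ (Theorem 1). We therefore define the *price* of a learner as the smallest $\Lambda$ for which it guarantees $\Delta_T^\sigma\le\Lambda\sigma\sqrt T$ for all $\sigma\ge1$ simultaneously.

Our main result (Theorem 3 and Corollary 1) concerns deterministic learners that satisfy (1) and evaluate at most $qT$ gradients in total. For every fixed real $q\ge1$, the optimal price in high dimension is

$$
\Lambda=\tilde\Theta\big(T^{1/(2\lfloor q\rfloor+2)}\big). \tag{2}
$$

The exponents $1/4,1/6,1/8,\dots$ form a staircase. No constant budget removes the polynomial price, and $2.99$ gradients per round give the same exponent as two. Giving up (1) saves at most one gradient per round (Corollary 2). Randomization changes the answer: for any fixed $q>1$, the price drops to $O(\ln T)$ while (1) continues to hold (Theorem 2).

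The main difficulty in the lower bound is that the extra evaluations need not come from copies of OGD. They may be placed adaptively, concentrated in some rounds, or used to mix several learning rates in one query. We show by duality that, to protect against a learning rate, their span must approximately contain a certain residual of a random walk. The residuals for $k$ well separated learning rates are robustly linearly independent, so $k-1$ extra evaluations leave one of them unprotected. The environment can then steer that run of OGD to a small loss without changing anything the learner observes.

### 1.1 Related Work

Koolen, van Erven and Grünwald (2014) compete with the empirically best learning rate of Hedge, and Sani, Neu and Lazaric (2014) compete with the actual loss of a given benchmark algorithm. Both can observe the losses of the algorithms they compete with. Hypergradient methods (Massé and Ollivier, 2015; Baydin et al., 2018) try to tune the learning rate from a single run. Work on tuning-free stochastic optimization (Carmon and Hinder, 2024; Khaled and Jin, 2024) compares with the worst-case rate of the tuned method, rather than with its realized loss.

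The number of gradients per round is a recurring concern in universal OCO. Zhang et al. (2022) use $O(\ln T)$ of them, and Yan, Zhao and Zhou (2023) use one. Yang et al. (2027) obtain the optimal rates for convex, exp-concave and strongly convex losses with one gradient and one base learner. For those benchmarks extra gradients are therefore unnecessary. Weibel et al. (2026) prove a lower bound under a per-round oracle budget, but their oracle describes the domain rather than the losses. We know of no published lower bound on the number of gradients needed to match tuned OGD.

Our upper bounds combine known tools:

- MetaGrad's controller;
- the tracking analyses of Zinkevich (2003) and Hall and Willett (2013);
- importance weighting, as in label efficient prediction (Cesa-Bianchi, Lugosi and Stoltz, 2005);
- the coupling of two gradient descent runs from stability analysis (Bassily et al., 2020).

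The lower bound borrows two ideas. One is the observation of Bassily et al. that nonsmooth losses can push two runs apart. The other is the classical use of directions orthogonal to all queries (Nemirovski and Yudin, 1983).

### 1.2 Outline

Section 2 fixes the protocol. Section 3 gives an example showing that excess loss of order $\sigma\sqrt T$ is necessary. Section 4 extends MetaGrad to obtain the upper bounds, and Section 5 proves the lower bound. Section 6 discusses what remains open. Two supporting proofs are in the appendix.

## 2 Setup

The domain $\mathcal W$ is the Euclidean unit ball in $\mathbb R^d$, and $\Pi$ is the projection onto it. The horizon $T\ge3$ is known. Each loss $f_t:\mathbb R^d\to\mathbb R$ is convex and comes with subgradients $\nabla f_t$ of norm at most $1$ on $\mathcal W$. To *evaluate* $f_t$ at $x\in\mathcal W$ is to observe $f_t(x)$ and $\nabla f_t(x)$.

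> **Protocol 1: Online Convex Optimization with Probes.** For $t=1,\dots,T$:
> 1. The learner plays $w_t\in\mathcal W$.
> 2. The environment fixes $f_t$, and the learner pays $f_t(w_t)$.
> 3. The learner evaluates $f_t$ at $w_t$.
> 4. The learner may evaluate $f_t$ at further, adaptively chosen points, called *probes*.

A learner has *budget* $q\ge1$ if it makes at most $qT$ evaluations on every loss sequence, counting those in step 3.

Fix a schedule $\omega_1\ge\dots\ge\omega_T$ with $1/\sqrt T\le\omega_t\le1/\sqrt t$. This covers both standard choices. The benchmark is

$$
y_1^\sigma=0,\qquad y_{t+1}^\sigma=\Pi\big(y_t^\sigma-\sigma\omega_t\nabla f_t(y_t^\sigma)\big).
$$

Fix also a tuning range $[1,\bar\sigma]$ with $2\le\bar\sigma\le\infty$. The *price* of a learner is the supremum of $\Delta_T^\sigma/(\sigma\sqrt T)$ over all loss sequences and all $\sigma$ in this range. For randomized learners, the number of evaluations and $\Delta_T^\sigma$ are taken in expectation.

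We say that a learner *keeps MetaGrad's bound* with constant $A\ge1$ if, on every loss sequence,

$$
\tilde R_T^u\le\sqrt{A\,r\,V_T^u}+A\,r\qquad\text{for all }u\in\mathcal W,\qquad r=1+\operatorname{rk}(F_T). \tag{3}
$$

Here $F_T$ involves only the gradients at the played points. By Theorem 4 of van Erven et al. (2021), MetaGrad Full satisfies (3) with $A=O(\ln T)$.

Our results are expressed in terms of

$$
M_k=\min\big\{\bar\sigma^{1/(k-1)},\;T^{1/(2k+2)}\big\}\quad\text{for integers }k\ge2,\qquad M_1=T^{1/4}.
$$

## 3 An Example: What Hypertuning Always Gains

Tuning within an arbitrarily narrow range already gains order $\sigma\sqrt T$ over every online method. This explains the normalization of the price.

**Theorem 1.** *Let $d=1$, $T>20$ and $\omega_t=1/\sqrt T$, and let $J\subset[1,\sqrt T/3]$ be a nonempty open interval. For every learner, even a randomized one that observes each $f_t$ in full, there are a loss sequence and a $\sigma\in J$ with $\mathbb E\,\Delta_T^\sigma\ge\sigma\sqrt T/5$.*

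*Proof.* Write $\eta=\sigma/\sqrt T$. We maintain an open interval of surviving values of $\eta$, of length at most $\tau$. Their iterates equal $c\eta$ for a common $c\in\{-1,\dots,3\}$. A loss $|w-a|$, with $a$ just to one side of these iterates, changes $c$ by $\pm1$ as desired and costs each survivor at most $4\tau$. Use one such round to reach $c=1$, and then repeat the following cycle of four rounds.

First use $|w-a|$, where $a$ is the midpoint of the interval. The lower half moves to $2\eta$ and the upper half to $0$. Next use $\pm(w-a)$ with a uniformly random sign. One half has loss at most $-\eta+\tau$, and we keep that half. It now has $c=3$ or $c=-1$, and two more rounds restore $c=1$. Leftover rounds have zero loss.

Every final survivor has total loss at most $-\eta\lfloor(T-1)/4\rfloor+4\tau T$, which is at most $-\eta T/5$ for small $\tau$. The learner's expected loss is nonnegative in every round. Its expected total loss is therefore nonnegative for some fixed choice of signs. ∎

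## 4 MetaGrad with Helpers

We add *helpers* to MetaGrad. A helper is a sequence $v_t\in\mathcal W$ in which $v_t$ is available before round $t$.

### 4.1 Controller

The controller accepts helpers at little cost. The proof is in Appendix A.

**Lemma 1 (Controller).** *Given $n\le T$ helpers, let $N=n+\lceil\log_2T\rceil+1$. There is a deterministic rule for $w_t$ that needs no probes of its own, satisfies (3) with $A=O(\ln T)$, and guarantees for every helper that*

$$
\sum_{t=1}^T\big(f_t(w_t)-f_t(v_t)\big)\le\sum_{t=1}^T g_t^\top(w_t-v_t)\le4\sqrt{T\ln N}.
$$

### 4.2 Helpers

Our helpers have the form $v_1=0$, $v_{t+1}=\Pi(v_t-\omega_ts_t)$, and are of two kinds.

- A *run* with factor $\kappa$ and sampling probability $p$ probes $v_t$ with probability $p$. It then uses $s_t=\kappa\nabla f_t(v_t)/p$, and otherwise $s_t=0$.
- A *tracker* with factor $\kappa$ uses $s_t=\kappa g_t$ and needs no probes.

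**Lemma 2 (Helpers).** *Let $\sigma\ge1$ and $y_t=y_t^\sigma$. A run with $\kappa\ge3\sigma$ satisfies*

$$
\mathbb E\sum_t\big(f_t(v_t)-f_t(y_t)\big)\le3\kappa\sqrt T/p.
$$

*A tracker with $\kappa\ge\sigma$ satisfies $\sum_tg_t^\top(v_t-y_t)\le2\sigma T/\kappa+6\kappa\sqrt T$.*

*Proof.* Put $h_t=\nabla f_t(y_t)$. Since $\Pi$ is nonexpansive,

$$
\|v_{t+1}-y_{t+1}\|^2\le\|v_t-y_t\|^2-2\omega_t(s_t-\sigma h_t)^\top(v_t-y_t)+\omega_t^2\|s_t-\sigma h_t\|^2.
$$

Divide by $2\omega_t$ and sum. As $\|v_t-y_t\|\le2$, and $1/\omega_t$ is nondecreasing and at most $\sqrt T$, we get

$$
\sum_t(s_t-\sigma h_t)^\top(v_t-y_t)\le2\sqrt T+\tfrac12\sum_t\omega_t\|s_t-\sigma h_t\|^2.
$$

Note also that $\sum_t\omega_t\le2\sqrt T$.

For a run, convexity gives $\nabla f_t(v_t)^\top(v_t-y_t)\ge f_t(v_t)-f_t(y_t)\ge h_t^\top(v_t-y_t)$. The expected left-hand side is thus at least $(\kappa-\sigma)\,\mathbb E\sum_t(f_t(v_t)-f_t(y_t))$. The expected right-hand side is at most $(2+(\kappa+\sigma)^2/p)\sqrt T\le2\kappa^2\sqrt T/p$. The claim follows from $\kappa-\sigma\ge2\kappa/3$.

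For a tracker, the left-hand side is at least $\kappa\sum_tg_t^\top(v_t-y_t)-2\sigma T$, and the right-hand side is at most $6\kappa^2\sqrt T$. ∎

### 4.3 Composition

**Theorem 2 (Upper Bounds).** *In every dimension, there are learners that satisfy (3) with $A=O(\ln T)$ and have the following properties.*

1. *For each integer $1\le k\le T$, a deterministic learner with budget $k$ has price at most $9M_k+O\big(\sqrt{\ln(k+\ln T)}\big)$.*
2. *For each $q\in(1,2]$, a randomized learner with budget $q$ has price $O(\ln T/(q-1))$.*

*Proof.* For the first part, write $M=M_k$. Apply Lemma 1 to $k-1$ runs with $p=1$ and factors $3M,\dots,3M^{k-1}$, and one tracker with factor $\sqrt T/M$. By Lemma 2, the excess loss beyond the controller's term is at most

- $9M\sigma\sqrt T$ if $\sigma\in[M^{i-1},M^i]$ for some $1\le i\le k-1$, using run $i$;
- $8M\sigma\sqrt T$ if $\sigma\in[\sqrt T/M^2,\sqrt T/M]$, using the tracker;
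- $2T\le2M\sigma\sqrt T$ if $\sigma>\sqrt T/M$, because the losses are $1$-Lipschitz.

These cases cover $[1,\bar\sigma]$, since $M^{k-1}$ equals $\bar\sigma$ or $\sqrt T/M^2$.

For the second part, use $n=\lceil\log_2\sqrt T\rceil$ runs with factors $3\cdot2^i$, $i=1,\dots,n$, and $p=(q-1)/n$. For $\sigma\le\sqrt T$, Lemma 2 gives $18\sigma\sqrt T/p$. For larger $\sigma$ the bound $2T$ suffices. ∎

## 5 Analysis of the Lower Bound

Fix a deterministic learner with budget $q$ that satisfies (3). We first run it on reference losses and record where it evaluates them. We then add convex pieces that vanish near all these points, but whose gradients steer one run of OGD.

The parameters are

$$
k=\lfloor q\rfloor,\quad\delta=k+1-q,\quad\theta=\frac{\delta}{10k},\quad m=\lceil200k^2\ln T\rceil,\quad\rho=\frac{\theta^2}{1000},\quad\varepsilon=\frac{\rho^2}{20A(m+2)}.
$$

We have not tried to optimize them. They satisfy $\theta\le1/10$, $k\le1/(10\theta)$ and $\varepsilon\le10^{-7}\theta^4$. Write $M=M_k$. Until Section 5.5 we assume that $d\ge m+3$ and $M\ge\varepsilon^{-4}$, so that $T\ge\varepsilon^{-16}$.

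### 5.1 The Reference Run

Let $\mathcal X\subset\mathbb R^d$ be the span of the first $m$ coordinate vectors, let $P$ be the projection onto $\mathcal X$, and let $e\perp\mathcal X$ be a unit vector. Put $T_0=\lceil\theta T\rceil$ and $t_0=2T_0+3$, and call $\mathcal T=\{t_0,\dots,T\}$ the *main phase*. Given unit vectors $\xi_t\in\mathcal X$, and writing $x_t=Pw_t$, the reference losses are

$$
\ell_t(w)=\begin{cases}-e^\top w&t=T_0+1,\\ \tfrac12(e^\top w)^2&t=T_0+2,\\ \varepsilon(\xi_t+x_t)^\top w&t\in\mathcal T,\\ 0&\text{otherwise.}\end{cases}
$$

Together with (3), the term $x_t$ keeps the projected plays near the origin. Random $\xi_t$ make the walk $S_t=\sum_{s=t_0}^t\xi_s$ avoid low-dimensional affine subspaces. The next lemma, proved in Appendix B, records both facts.

**Lemma 3 (Reference Run).** *The $\xi_t$ can be chosen so that:*

- *(a) $\varepsilon^2\sum_{t\in\mathcal T}\|x_t\|^2\le\rho^2$;*
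- *(b) $\|\sum_{t\in I}\xi_t\|^2\le2|I|$ for every interval $I\subseteq\mathcal T$;*
- *(c) for every $R>0$ and every affine subspace of dimension at most $k-1$, the walk $S_t$ is within distance $R$ of that subspace in at most $k(8kR^2+1)$ rounds.*

Fix such a choice, and let $Q_t$ be the set of points evaluated in round $t$. Let $U_t\subseteq\mathcal X$ be the span of the vectors $Px$, where $x$ ranges over the *probes* of round $t$. Write $P_t$ for the projection onto $U_t$ and $K_t$ for the unit ball of $U_t$.

There are at most $(k-\delta)T$ probes, so at least $\delta T/k=10\theta T$ rounds have fewer than $k$ of them. At most $3\theta T$ rounds precede the main phase. Hence

$$
\dim U_t\le k-1\quad\text{in at least }7\theta T\text{ rounds of }\mathcal T. \tag{4}
$$

For $j=1,\dots,k$, choose $\sigma_j\in[(M/2)^{j-1},2(M/2)^{j-1}]$ such that

$$
\sigma_j\omega_{T_0+1}\ne e^\top x\quad\text{for all }x\in Q_{T_0+2}. \tag{5}
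$$

This excludes only finitely many values. The definition of $M$ gives

$$
1\le\sigma_j\le\bar\sigma,\qquad\sigma_{j+1}\ge M\sigma_j/4,\qquad\sigma_j/\sqrt T\le2/M^2. \tag{6}
$$

### 5.2 Some Learning Rate Is Exposed

For $\gamma>0$, define the *exposure*

$$
\mathcal E(\gamma)=\inf_{(a_t)\in\mathcal X^{\mathcal T}}\Big\{\sum_{t=t_0}^T\operatorname{dist}(\gamma a_t,K_t)+\sum_{t=t_0+1}^T\|\xi_t-a_t+a_{t-1}\|\Big\}.
$$

The second sum is the length of the path $c_t=S_t-a_t$. The exposure is thus small when the walk splits into a slow path $c_t$ and a residual $a_t$ that the probes can represent. In Section 5.3 it will arise as the dual of a steering problem.

**Lemma 4 (Exposure).** *Let $\gamma^{(j)}=\varepsilon\sigma_j/\sqrt T$. Then $\mathcal E(\gamma^{(j)})\ge\varepsilon M\gamma^{(j)}T$ for some $j\le k$.*

*Proof.* Put $v_j=\varepsilon M\gamma^{(j)}$, and suppose the claim fails. Then for each $j$ there is a sequence $a_t^j$ for which both sums are at most $v_jT$. Let $c_t^j=S_t-a_t^j$.

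*Step 1: the residuals are close to $U_t$.* By Markov's inequality, $\operatorname{dist}(\gamma^{(j)}a_t^j,K_t)>kv_j/\theta$ in at most $\theta T/k$ rounds. Outside a set of at most $\theta T$ rounds we can therefore write, for all $j$,

$$
a_t^j=\tilde a^j+e^j,\qquad\tilde a^j\in U_t,\qquad\|\tilde a^j\|\le1/\gamma^{(j)},\qquad\|e^j\|\le k\varepsilon M/\theta. \tag{7}
$$

*Step 2: affine combinations of residuals are large.* Let $r_j=\theta/(400k^3v_j)$. By (6) we have $1/\sqrt T\le v_j\le\varepsilon$, so $1\le r_j\le v_jT$. We claim that, in all but at most $\theta T/k$ rounds,

$$
\Big\|\sum_{i\le j}\alpha_ia_t^i\Big\|>r_j\qquad\text{whenever }\sum_{i\le j}\alpha_i=1\text{ and }\sum_{i\le j}|\alpha_i|\le3. \tag{8}
$$

The paths $c^1,\dots,c^j$ have total length at most $\sum_{i\le j}v_iT\le2v_jT$. Cut $\mathcal T$ into windows, starting a new one as soon as the total length travelled since the start of the current one exceeds $r_j$. There are at most $1+2v_jT/r_j\le3v_jT/r_j$ windows.

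Suppose (8) fails at a time $t$ in the window that starts at $s$. For the offending $\alpha$, the vector

$$
S_t-\sum_{i\le j}\alpha_ic_s^i=\sum_{i\le j}\alpha_ia_t^i+\sum_{i\le j}\alpha_i(c_t^i-c_s^i)
$$

has norm at most $4r_j$. So $S_t$ is within $4r_j$ of the affine hull of $c_s^1,\dots,c_s^j$, which has dimension at most $k-1$. By Lemma 3(c), this happens at most $129k^2r_j^2$ times per window. The total is at most $387k^2v_jr_jT\le\theta T/k$, as claimed.

*Step 3: a linear dependence is impossible.* By (4), there is a round $t$ with $\dim U_t\le k-1$ in which (7) and (8) hold for all $j$. Take $\alpha\ne0$ with $\sum_{i\le k}\alpha_i\tilde a^i=0$. Choose $j$ to maximize $3^{-j}|\alpha_j|$, and rescale so that $\alpha_j=1$. Then $|\alpha_i|\le3^{i-j}$ for all $i$. In particular, $\sum_{i\le j}\alpha_i\ge\frac12$ and $\sum_{i\le j}|\alpha_i|\le\frac32$.

Apply (8) to the normalized coefficients, and then use (7) and (6):

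$$
\frac{r_j}2<\Big\|\sum_{i\le j}\alpha_ia_t^i\Big\|=\Big\|\sum_{i\le j}\alpha_ie^i-\sum_{i>j}\alpha_i\tilde a^i\Big\|\le\frac{3k\varepsilon M}{2\theta}+\frac1{\gamma^{(j)}}\sum_{l\ge1}\Big(\frac{12}M\Big)^l.
$$

Multiply by $M\gamma^{(j)}$, which is at most $2\varepsilon/M$. This gives

$$
\frac{\theta}{800k^3\varepsilon}<\frac{3k\varepsilon^2}{\theta}+24\le25.
$$

The left-hand side is at least $\theta^4/\varepsilon\ge10^7$, a contradiction. ∎

From now on, $\sigma=\sigma_j$ is the value given by Lemma 4. Write $\eta=\sigma/\sqrt T$, $\eta_t=\sigma\omega_t$, $\gamma=\varepsilon\eta$ and $\gamma_t=\varepsilon\eta_t$. Then

$$
\mathcal E(\gamma)\ge\varepsilon^2M\sigma\sqrt T,\qquad\text{and}\qquad\eta\le\eta_t\le\eta/\sqrt\theta\le\varepsilon\quad\text{for }t>T_0. \tag{9}
$$

### 5.3 Steering

We use Abel summation in the following form. Since $\gamma_t$ is nonincreasing, a sum $\sum_{t\in I}\gamma_tu_t$ over an interval equals $\gamma_{\min I}$ times a convex combination of the partial sums $\sum_{t\in I,\,t\le s}u_t$.

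**Lemma 5 (Duality).** *There are $\zeta_t,\nu_t\in\mathcal X$ of norm at most $\varepsilon$, with $\zeta_{t_0}=0$ and $\zeta_{t+1}=\zeta_t-\gamma_t\nu_t$, such that $\phi_t=\xi_t^\top\zeta_t+\|P_t\nu_t\|$ satisfies*

$$
\sum_{t\in\mathcal T}\phi_t\le-\varepsilon\,\mathcal E(\gamma),\qquad\sum_{t\in I}\gamma_t\phi_t\le\frac{8\varepsilon}{\sqrt\theta}\quad\text{for every interval }I\subseteq\mathcal T.
$$

*Proof.* We work with norms at most $1$ and multiply by $\varepsilon$ at the end. Minimize $\sum_t\phi_t$ subject to the recursion and $\zeta_{t_0}=\zeta_{T+1}=0$. The Lagrangian is

$$
\sum_{t\in\mathcal T}\Big(\xi_t^\top\zeta_t+\max_{x\in K_t}\nu_t^\top x+a_t^\top(\zeta_{t+1}-\zeta_t+\gamma_t\nu_t)\Big).
$$

The primal variables range over a product of balls, so the minimax theorem rules out a duality gap. Minimizing over $\zeta_t$, for $t_0<t\le T$, contributes $-\|\xi_t-a_t+a_{t-1}\|$. Minimizing over $\nu_t$ contributes $-\operatorname{dist}(\gamma_ta_t,K_t)$, which is at most $-\operatorname{dist}(\gamma a_t,K_t)$ because $K_t$ is convex and contains $0$. The minimum is therefore at most $-\mathcal E(\gamma)$.

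Take a minimizer and let $n=\lceil1/\gamma\rceil$. We claim that $\sum_{t\in I}\phi_t\le4n$ for every interval $I$. This is clear for $|I|\le2n$, since $\phi_t\le2$. Otherwise, modify the path inside $I$ as follows. Move linearly to $0$ in $n$ steps, wait there, and rejoin the old path linearly in the last $n$ steps. The new path is feasible, has the same terms outside $I$, and has sum at most $4n$ on $I$. The claim follows by optimality.

Finally, $4n\le8/\gamma$ and $\gamma_t\le\gamma/\sqrt\theta$, so Abel summation gives the second inequality. ∎

We add $\zeta_t$ to a slightly damped version of the path that OGD would follow on the noise alone:

$$
\bar z_{t_0}=0,\qquad\bar z_{t+1}=(1-\eta^2)\bar z_t-\gamma_t\xi_t,\qquad z_t=\bar z_t+\zeta_t.
$$

With $p_t=\eta^2\bar z_t/\gamma_t$ and $n_t=p_t+\nu_t-x_t$, this reads

$$
z_{t+1}=z_t-\eta_t(\nabla\ell_t+\varepsilon n_t). \tag{10}
$$

So $\varepsilon n_t$ is the extra gradient that OGD must receive. A nonnegative convex piece with this gradient at $z_t$ can vanish at $x$ only if $n_t^\top(x-z_t)\le0$. We measure the violation of this condition by

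$$
\mu_t=\max_{x\in Q_t}n_t^\top(x-z_t).
$$

**Lemma 6 (Steered Path).** *We have $\|z_t\|\le\rho$, $\|n_t\|\le2$ and $|\mu_t|\le4$. Moreover,*

$$
\sum_{t\in I}\gamma_t\mu_t\le\frac{\theta}{500}\big(1+\eta^2|I|\big)\quad\text{for every interval }I\subseteq\mathcal T, \tag{11}
$$

$$
\sum_{t\in\mathcal T}\ell_t(z_t)\le-\varepsilon^2\mathcal E(\gamma)+2\rho\sigma\sqrt T. \tag{12}
$$

*Proof.* Let $G\ge1$ be geometric with mean $\eta^{-2}$. Then $-\bar z_{t+1}$ is the expectation of $\sum_s\gamma_s\xi_s$, where $s$ ranges over $\mathcal T\cap(t-G,t]$. Abel summation and Lemma 3(b) give

$$
\|\bar z_t\|\le\frac{\gamma}{\sqrt\theta}\,\mathbb E\sqrt{2G}\le\frac{\sqrt2\,\varepsilon}{\sqrt\theta}\le\frac\rho2.
$$

Consequently $\|p_t\|\le2\varepsilon$ and $\gamma_t\|p_t\|\le\rho\eta^2$. The three stated size bounds follow.

For a probe $x$ we have $\nu_t^\top x\le\|P_t\nu_t\|$, and for the played point $\nu_t^\top w_t\le\|x_t\|$. Hence

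$$
\mu_t\le2\|p_t\|+3\|x_t\|+\|P_t\nu_t\|-\nu_t^\top z_t.
$$

To control the last term, put $\bar h_t=\xi_t+p_t$ and $\Psi_t=\frac12(\|z_t\|^2-\|\bar z_t\|^2)$. Then $\|\bar h_t\|^2\le2$ and $|\Psi_t|\le\rho^2/2$. Expanding $z_{t+1}=z_t-\gamma_t(\bar h_t+\nu_t)$ and $\bar z_{t+1}=\bar z_t-\gamma_t\bar h_t$ yields

$$
\Psi_{t+1}-\Psi_t\ge-\gamma_t\nu_t^\top z_t-\gamma_t\bar h_t^\top\zeta_t-\gamma_t^2.
$$

Since $\gamma_t^2\le\rho\eta^2$, the last two displays combine to

$$
\gamma_t\mu_t\le\Psi_{t+1}-\Psi_t+\gamma_t\phi_t+3\gamma_t\|x_t\|+4\rho\eta^2.
$$

Sum over $I$, using Lemma 5, Lemma 3(a) and Cauchy–Schwarz:

$$
\sum_{t\in I}\gamma_t\mu_t\le\rho^2+\frac{8\varepsilon}{\sqrt\theta}+\frac{3\rho\eta\sqrt{|I|}}{\sqrt\theta}+4\rho\eta^2|I|\le\frac{6\rho}{\sqrt\theta}\big(1+\eta^2|I|\big).
$$

This implies (11), because $6\rho/\sqrt\theta\le\theta/500$.

For (12), write $\ell_t(z_t)=\varepsilon\xi_t^\top\zeta_t+\varepsilon x_t^\top z_t+\varepsilon\xi_t^\top\bar z_t$. The first terms sum to at most $-\varepsilon^2\mathcal E(\gamma)$ by Lemma 5. The second terms sum to at most $\rho\sqrt T$ by Lemma 3(a). For the third terms, $p_t^\top\bar z_t\ge0$ gives

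$$
\varepsilon\sum_t\xi_t^\top\bar z_t\le\varepsilon\sum_t\bar h_t^\top\bar z_t\le\varepsilon\sum_t\Big(\frac{\|\bar z_t\|^2-\|\bar z_{t+1}\|^2}{2\gamma_t}+\gamma_t\Big)\le\frac{\rho^2}{8\eta}+\frac{\varepsilon^2\eta T}{\sqrt\theta}\le\rho\sigma\sqrt T.\qquad∎
$$

### 5.4 Hiding

Individual $\mu_t$ may be positive, so the steering cannot be hidden within $\mathcal X$. We give the OGD iterate a component in a plane that the learner never visits. Shrinking this component compensates for positive $\mu_t$, and (11) ensures that it is never used up.

**Lemma 7 (Hiding).** *Suppose a two-dimensional subspace $H$ is orthogonal to $\mathcal X$, to $e$ and to all $Q_t$. Then there are admissible losses $f_t$ such that $f_t=\ell_t$ near every point of $Q_t$, and*

$$
\sum_{t=1}^Tf_t(y_t^\sigma)\le2+\sum_{t\in\mathcal T}\ell_t(z_t).
$$

*Proof.* Write $y_t=y_t^\sigma$ and $\tau=1/T$, so that $\tau\le\min\{\varepsilon,\eta/80\}$.

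*Entering the plane.* Keep $f_t=\ell_t$ for $t\le T_0+1$. Then $y_{T_0+2}=se$ with $s=\eta_{T_0+1}$. For a unit vector $e'\in H$, let

$$
f_{T_0+2}(w)=\max\big\{\tfrac12(e^\top w)^2,\ \ s\,e^\top w-\tfrac12s^2-\tfrac12e'^\top w+\tau'\big\}.
$$

At $x\in Q_{T_0+2}$, the first entry exceeds the second by $\frac12(e^\top x-s)^2-\tau'$. By (5), this is positive for small enough $\tau'\in(0,\tau]$. At $se$, the second entry is the larger one. The next iterate therefore has a component in $H$ of norm between $\eta/2$ and $\varepsilon$. Its component along $e$ has norm at most $\varepsilon$ and will not change again.

*The remaining losses.* For $t\ge T_0+3$, let $b_t$ be the component of $y_t$ in $H$. Before the main phase, set $z_t=n_t=0$ and $\mu_t=0$. Define

$$
f_t(w)=\ell_t(w)+\max\big\{0,\ \tau+(\varepsilon n_t+\beta_t)^\top(w-y_t)\big\},
$$

where $\beta_t\in H$ is chosen as follows. Let $B=\sqrt\theta/4$, and call round $t$ *full* if $\|b_t\|>B$. With $b_t^\perp\in H$ a unit vector orthogonal to $b_t$, take

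$$
\beta_t=\frac{b_t}{2\|b_t\|}\ \text{ in full rounds},\qquad\beta_t=(\varepsilon\mu_t+2\tau)\frac{b_t}{\|b_t\|^2}+\frac12b_t^\perp\ \text{ otherwise.}
$$

In both cases $\beta_t^\top b_t\ge\varepsilon\mu_t+2\tau$, since $B/2\ge6\varepsilon$. At any $x\in Q_t$, the second entry of the maximum is then at most $\tau+\varepsilon\mu_t-\beta_t^\top b_t\le-\tau$. So $f_t=\ell_t$ near $x$.

At $y_t$, we have $f_t(y_t)=\ell_t(z_t)+\tau$ and $\nabla f_t(y_t)=\nabla\ell_t+\varepsilon n_t+\beta_t$. By (10), $Py_{t+1}=z_{t+1}$ and $b_{t+1}=b_t-\eta_t\beta_t$, provided that no projection occurs. It remains to check, by induction on $t$, that $b_t\ne0$, that all gradients have norm at most $1$, and that the iterates stay inside $\mathcal W$.

*The hidden component stays in range.* A full round decreases $\|b_t\|$ by $\eta_t/2$. In any other round,

$$
\|b_{t+1}\|^2\ge\|b_t\|^2-2\gamma_t\mu_t-4\eta_t\tau+\eta_t^2/4\ge\|b_t\|^2-2\gamma_t\mu_t+\eta^2/5. \tag{13}
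$$

The $T_0$ rounds from $T_0+3$ to $t_0-1$ have $\mu_t=0$, and $(T_0-1)\eta^2/5>B^2$. One of them is therefore full, and until then $\|b_t\|\ge\eta/2$.

At any later time, sum (13) over the rounds since the last full one and apply (11). This gives

$$
\|b_t\|^2\ge(B-\varepsilon)^2-\theta/250\ge B^2/4.
$$

In rounds that are not full, the first term of $\beta_t$ thus has norm at most $4\tau/\eta$ before the first full round, and at most $12\varepsilon/B$ afterwards. Both are at most $1/20$. Hence $\|\beta_t\|\le0.55$, and both affine pieces of $f_t$ have gradients of norm at most $1$. It also follows that $\|b_t\|\le B+\varepsilon$. Each update therefore has norm at most $\rho+B+2\varepsilon<1$, and no projection occurs.

Finally, the total loss of OGD is at most $s^2/2+T\tau+\sum_{t\in\mathcal T}\ell_t(z_t)$, which gives the claim. ∎

### 5.5 Composition

Call a learner *span-respecting* if it plays and probes only in the span of the gradients it has observed.

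**Theorem 3 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $q\ge1$, $k=\lfloor q\rfloor$, $\delta=k+1-q$ and $d\ge(q+1)T$. Every deterministic learner with budget $q$ that satisfies (3) has price at least*

$$
c\Big(\frac{\delta^4}{k^6A\ln T}\Big)^4M_k-1.
$$

*For span-respecting learners, $d\ge200k^2\ln T+4$ suffices.*

*Proof.* Since $\varepsilon$ is at least an absolute constant times $\delta^4/(k^6A\ln T)$, it suffices to show that the price is at least $\varepsilon^4M-1$. Zero losses show that the price is nonnegative, so we may assume $M\ge\varepsilon^{-4}$. This implies $m+3\le T$.

The sets $Q_t$ contain at most $qT$ points in total, and for a span-respecting learner they lie in $\mathcal X\oplus\mathbb Re$. In either case the subspace $H$ of Lemma 7 exists.

Run the learner on the losses of Lemma 7. By induction, it makes the same evaluations and receives the same answers as in the reference run. Its total loss is therefore

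$$
\sum_t\ell_t(w_t)\ge-1-\varepsilon\sum_{t\in\mathcal T}\|x_t\|\ge-1-\rho\sqrt T.
$$

Combining this with Lemma 7, (12) and (9), we obtain

$$
\Delta_T^\sigma\ge\varepsilon^4M\sigma\sqrt T-3-3\rho\sigma\sqrt T\ge(\varepsilon^4M-1)\,\sigma\sqrt T.\qquad∎
$$

The losses agree with the reference losses on a neighborhood of every evaluated point, so access to higher derivatives would not help. They are also differentiable at the OGD iterates, so the choice of subgradients plays no role.

Theorems 2 and 3 together give the following result, which for $\bar\sigma=\infty$ is (2).

**Corollary 1.** *Fix $q\ge1$, and let $A=C\ln T$ for a sufficiently large constant $C$. In dimension $d\ge(q+1)T$, the optimal price among deterministic learners with budget $q$ that satisfy (3) is $M_{\lfloor q\rfloor}$, up to factors polylogarithmic in $T$ and an additive constant.*

### 5.6 Learners without MetaGrad's Bound

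**Corollary 2.** *Let $k\ge1$ be an integer and $d\ge(k+2)T$. Consider any deterministic learner that makes at most $kT$ evaluations. It need not satisfy (3), and it may skip step 3 of Protocol 1. Its price is at least*

$$
\frac{c\,\min\{\bar\sigma^{1/k},\,T^{1/(2k+4)}\}}{k^{24}\ln^8T}-C\sqrt{\ln\ln T},
$$

*where $c,C>0$ are absolute constants.*

*Proof.* Use the learner as the only helper in Lemma 1, and treat all its evaluations as probes. The resulting learner has budget $k+1$ and satisfies (3) with $A=O(\ln T)$. Its price exceeds that of the helper by at most $O(\sqrt{\ln\ln T})$. Now apply Theorem 3. ∎

Compare this with plain grid search, which takes $k$ runs with factors $3\bar\sigma^{i/k}$, $i=1,\dots,k$, and averages them by exponential weights on their observed losses. By Lemma 2, its price is at most $9\bar\sigma^{1/k}+O(\sqrt{\ln k})$. For $\bar\sigma\le T^{k/(2k+4)}$, a geometric grid is therefore an optimal deterministic use of $k$ evaluations per round, up to factors polynomial in $k$ and $\ln T$.

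For $\bar\sigma=\infty$, Corollary 2 shows that a polylogarithmic price requires $k=\Omega(\ln T/\ln\ln T)$. Conversely, Theorem 2 with $k=\lceil\ln T/\ln\ln T\rceil$ achieves price $O(\sqrt{\ln T})$.

## 6 Conclusion and Possible Extensions

Sharing one gradient among all learning rates is enough for MetaGrad's regret bound, but no constant number of gradients lets a deterministic method follow the realized loss of hypertuned OGD. Each additional evaluation covers one range of learning rates, however it is placed. Random sampling lets one evaluation serve all ranges, because the environment must fix the loss before it knows which run will be updated.

The hard losses are adversarial and nonsmooth, so the lower bound makes no claim about smooth losses or i.i.d. data. For learners that are not span-respecting it also needs high dimension, where (3) remains meaningful through its dependence on the rank. We do not know whether polylogarithmic dimension suffices for all learners.

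Two quantitative gaps remain. Without (3), the optimal exponent for $k$ evaluations per round and $\bar\sigma=\infty$ lies between $1/(2k+4)$ and $1/(2k+2)$. For randomized learners with a constant budget, we have not shown that the factor $\ln T$ is necessary.

## Appendix A. Controller Bound (Proof of Lemma 1)

We use MetaGrad's surrogate loss

$$
\psi_t^\lambda(u)=\lambda g_t^\top(u-w_t)+\big(\lambda g_t^\top(u-w_t)\big)^2.
$$

Take one MetaGrad Full expert for each $\lambda\in\{2^{-2},\dots,2^{-2-\lceil\log_2T\rceil}\}$, started in round $1$ with unit prior variance. Since $|g_t^\top(u-w_t)|\le2$ and $\lambda\le1/4$, Lemma 2 of van Erven et al. (2021) applies. It states that this expert's predictions $v_t^\lambda$, which are computed from past $w_s$ and $g_s$ alone, satisfy

$$
\sum_t\big(\psi_t^\lambda(v_t^\lambda)-\psi_t^\lambda(u)\big)\le\tfrac12\|u\|^2+\ln\det(I+2\lambda^2F_T)\qquad\text{for all }u\in\mathcal W. \tag{14}
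$$

Add each helper as an expert with rate $\min\{\frac14,\frac12\sqrt{\ln N/T}\}$. This gives $N$ experts, with rates $\lambda_i$ and predictions $v_t^i$. Play

$$
w_t=\frac{\sum_i\pi_t(i)\lambda_iv_t^i}{\sum_i\pi_t(i)\lambda_i},\qquad\pi_t(i)=\exp\Big(-\sum_{s<t}\psi_s^{\lambda_i}(v_s^i)\Big).
$$

The inequality $\exp(x-x^2)\le1+x$ for $x\ge-\frac12$ gives

$$
\sum_i\pi_{t+1}(i)\le\sum_i\pi_t(i)\big(1+\lambda_ig_t^\top(w_t-v_t^i)\big)=\sum_i\pi_t(i).
$$

Hence $-\sum_t\psi_t^{\lambda_i}(v_t^i)\le\ln N$ for every $i$.

For a helper, this implies $\sum_tg_t^\top(w_t-v_t^i)\le\ln N/\lambda_i+4\lambda_iT$. The right-hand side equals $4\sqrt{T\ln N}$ when $\ln N\le T/4$. Otherwise the trivial bound $2T$ suffices.

For the other experts, adding (14) yields

$$
\lambda\tilde R_T^u-\lambda^2V_T^u\le Z:=\ln N+\tfrac12+\operatorname{rk}(F_T)\ln(1+T).
$$

Choose the largest grid point $\lambda\le\sqrt{Z/V_T^u}$, which exists because $V_T^u\le4T$. Then $\tilde R_T^u\le\frac52\sqrt{V_T^uZ}+8Z$, which implies (3) with $A=O(\ln T)$. ∎

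## Appendix B. The Reference Run (Proof of Lemma 3)

Draw the $\xi_t$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. We show that (a), (b) and (c) hold together with positive probability.

**Part (a).** Let $X=\sum_{t\in\mathcal T}\|x_t\|^2$ and $A'=A(m+2)$. In the reference run we have $r\le m+2$ and $V_T^0\le2+4\varepsilon^2X$. Applying (3) with $u=0$ gives

$$
-1+\varepsilon\sum_{t\in\mathcal T}\xi_t^\top x_t+\varepsilon X\le\tilde R_T^0\le2A'+\tfrac14V_T^0\le2A'+\tfrac12+\varepsilon^2X.
$$

Since $x_t$ is determined before $\xi_t$ is drawn, $\mathbb E\,\xi_t^\top x_t=0$. Thus $\mathbb EX\le7A'/\varepsilon$. By Markov's inequality, $X\le20A'/\varepsilon=\rho^2/\varepsilon^2$ with probability at least $0.65$.

**Parts (b) and (c).** Let $\Xi$ be the matrix with columns $\xi_t$. Achlioptas (2003) shows that, for fixed $a$ and $0<\beta\le\frac12$,

$$
\Pr\Big(\big|\|\Xi a\|^2-\|a\|^2\big|>\beta\|a\|^2\Big)\le2\exp(-m\beta^2/8).
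$$

Take $\beta=1/(2k)$, and apply this to all sums and differences of two normalized indicator vectors of intervals. The total failure probability is at most $4T^4\exp(-m/(32k^2))\le4T^{-2}<\frac12$. Outside this event, polarization shows that $\Xi$ preserves all inner products between normalized indicators up to an error $1/(2k)$. This gives (b).

For any $k$ disjoint nonempty intervals $I_1,\dots,I_k$, the Gram matrix of the images of their normalized indicators is then within $\frac12$ of the identity in operator norm. Hence, for all $\alpha\in\mathbb R^k$,

$$
\Big\|\sum_{i=1}^k\alpha_i\sum_{t\in I_i}\xi_t\Big\|^2\ge\frac12\sum_{i=1}^k\alpha_i^2|I_i|. \tag{15}
$$

Now let $L=\lfloor8kR^2\rfloor+1$. Suppose $S_t$ is within distance $R$ of an affine subspace of dimension at most $k-1$ in more than $kL$ rounds. Among these rounds there are $k+1$ whose consecutive gaps are at least $L$. The $k$ increments of $S_t$ between them lie within $2R$ of a linear subspace of dimension at most $k-1$. Some combination of these increments with $\|\alpha\|_2=1$ therefore has norm at most $2R\sqrt k$. By (15), $L/2\le4kR^2$, which contradicts the definition of $L$. This proves (c). ∎
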